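# Robust Linear Estimation over $\mathcal H_2$ Balls of Channels: The Worst-case and Average Value of Channel Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal mean-square estimation is considered for a channel lying in a weighted $\mathcal H_2$ ball, with rational, positive definite signal and noise spectra. The question addressed is how much of the minimax error is due to not knowing the channel. None of it is, if there is a single sensor, or if there are no more sensors than sources and the weight is matched to the source spectrum. In these cases, the Wiener filter designed with exact knowledge of the channel has a worst-case error equal to the minimax value of fixed linear filters. For Gaussian signals, nonlinear and adaptive estimators therefore bring no worst-case improvement. For arbitrary dimensions and weights, the two values are shown to coincide if and only if a rank condition holds. For one source in spatially white noise, the problems which give the two values differ only in the replacement of a trace by a determinant. For a given signal to be estimated, the ratio of the two values grows at most as the square root of a weighted signal-to-noise ratio, and this rate is attained with one source and two sensors. Finally, for a single sensor, the average error of the informed filter over the ball is computed. It is strictly below the best average of a fixed filter, unless the nominal Wiener filter is zero.

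## Notation

- $z=e^{-j\theta}$ is the unit delay, so that causal functions are analytic in the unit disc. $\int f$ is the mean of $f$ over the unit circle (or over a torus).
- Functions on the circle have real Fourier coefficients, i.e., $F(\bar z)=\overline{F(z)}$. The same convention applies to measures and to functions on a torus.
- $\mathcal H_2$, $\mathcal H_\infty$ are the Hardy spaces of matrix functions, and $\mathcal R_c$ is the set of rational elements of $\mathcal H_\infty$.
- $|A|$ and $\|A\|$ are the Frobenius and spectral norms of a matrix. $\langle F,G\rangle=\int\operatorname{tr}F^*G$, $\|F\|_2^2=\langle F,F\rangle$ and $\|F\|_\infty=\operatorname{ess\,sup}\|F\|$.
- A *Schur function* is an $S\in\mathcal H_\infty$ with $\|S\|_\infty\le1$.
- $\{F\}_{ca}$ is the causal part of $F$.
- $m_y$, $m_v$ and $m_e$ are the numbers of sources, sensors and estimated signals.

## 1 Introduction

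Minimax estimators are often regarded as conservative, because a single filter must serve a whole set of models. For sets which are $\mathcal H_2$ balls of channel frequency responses, the minimax mean-square error (MSE, for short) problem was treated by Corrêa [2] and by Corrêa and López-Flores [1]. These works give semi-definite programs (SDPs) for the best estimator in a prescribed subspace, and lower bounds for the unrestricted problem. In [1], an average cost over the ball is also introduced and traded against the worst-case cost.

A prior question appears not to have been asked: *by how much would the worst-case MSE fall if the estimator were told the channel?* This amount limits what training or adaptation can achieve in the worst case. It differs from the minimax regret [3], which compares errors channel by channel. In game-theoretic terms, it is the gap between min-max and max-min in pure strategies.

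Such gaps are known to vanish when the MSE is affine in the uncertain object and that object ranges over a suitable convex set. This is the situation for uncertain spectra [4], [5], and for the covariances in recent work on Wasserstein and adapted Wasserstein balls [6], [7]. Saddle points are also known for transmitter design over spectral-norm balls of memoryless channels [8]. These results do not apply here, since the MSE of a fixed filter is *convex* in the channel. Indeed, the closed-form minimax solution for an uncertain scalar gain [9] already exhibits a large gap (see Subsection 6.2).

The main result of this paper is that, over an $\mathcal H_2$ ball, the gap nevertheless vanishes for every single-sensor problem. It also vanishes for every square or wide channel whose weight is matched to the source spectrum. The reason is that a perturbation can be placed in an all-pass factor. It then affects the second-order statistics as independent noise would, and a causal estimator cannot undo it even when it is known. Additional sensors may obstruct this construction. The obstruction is identified exactly, and its largest possible effect is determined up to a constant factor.

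Two ideas from function theory are borrowed. One is Carathéodory's approximation of Schur functions by all-pass functions [11]. The other is the conversion of analytic functions of several variables into functions of one variable by substituting high powers of $z$, as in Bu and Schachermayer [12]. As for the average cost, an expected logarithm of the channel gain was obtained by Kuchi [10] for zero-forcing decision-feedback equalizers on long, zero-mean random channels. Proposition 6.1 is a counterpart of that result for Wiener filters and the averaging of [1].

The problems are formulated in Section 2, and a dual form of the minimax problem is given in Section 3. Section 4 contains the condition for the absence of a gap, and Section 5 deals with the remaining cases. Average performance and an example are the subject of Section 6. The proofs are collected in the Appendix.

## 2 Background and Problem Formulation

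### 2.1 $\mathcal H_2$ Estimation

As in [1], $y$ and $v$ are independent, zero-mean, stationary processes. The signal $H_Iy$, with $H_I\in\mathcal R_c$, is to be estimated causally from $r=Hy+v$. The spectra $\Gamma_y=\phi_y\phi_y^*$ and $\Gamma_v=\phi_v\phi_v^*$ are assumed throughout to be rational and positive definite, with $\phi_y^{\pm1},\phi_v^{\pm1}\in\mathcal R_c$. The channel belongs to
$$\mathcal S_H=\{H\in\mathcal R_c^{m_v\times m_y}:\ \|(H-H_0)W\|_2\le\gamma\},\qquad H_0,\,W,\,W^{-1}\in\mathcal R_c,\quad\gamma>0 .$$

Replacing $H$, $H_0$ and $W$ by $H\phi_y$, $H_0\phi_y$ and $\phi_y^{-1}W$ makes the source white and leaves $X=(H-H_0)W$ unchanged. This normalization is in force from now on. With $T=H_I\phi_y$, the MSE of the estimator $G$ is
$$J(G;H)=\|T-GH\|_2^2+\|G\phi_v\|_2^2 .$$

### 2.2 Fixed and Informed Estimators

The two quantities to be compared are

$$\underline{\textit{Prob. 1}}:\qquad \bar J=\inf_{G\in\mathcal R_c}\ \sup_{H\in\mathcal S_H}J(G;H),$$

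$$\underline{\textit{Prob. 2}}:\qquad \underline J=\sup_{H\in\mathcal S_H}J_{\min}(H),\qquad J_{\min}(H)=\inf_{G\in\mathcal R_c}J(G;H).$$

Clearly, $\underline J\le\bar J\le\|T\|_2^2$.

The weight enters through the directions in which perturbations are cheapest. At each frequency, let $w$ be the smallest eigenvalue of $\Omega=WW^*$, and let $\Pi$ be the orthogonal projection onto the corresponding eigenspace. Put
$$k=\min_\theta\operatorname{rank}\Pi,\qquad 1\le k\le m_y .$$
The weight is said to be *matched* if $k=m_y$.

**Remark 2.1.** In terms of the original data, the weight is matched when $WW^*$ is a scalar function times $\Gamma_y$. This is automatic for a single source. It also holds for the weights with which $\mathcal H_\infty$ uncertainty is embedded in an $\mathcal H_2$ ball in [1, Remark 2.1 and Subsection 3.3]. ∇

## 3 Least Favourable Models

A *model* is a pair $(K,M)$, where $K\in\mathcal H_2^{m_v\times m_y}$ and $M\ge0$ is an integrable $m_v\times m_v$ spectrum. It represents the channel $K$ together with independent interference of spectrum $M$. Define
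$$J(G;K,M)=J(G;K)+\int\operatorname{tr}GMG^*,\qquad J_{\min}(K,M)=\inf_{G\in\mathcal R_c}J(G;K,M),$$
$$b(K,M)=\|(K-H_0)W\|_2^2+\int w\operatorname{tr}M ,$$
and consider

$$\underline{\textit{Prob. 3}}:\qquad \max_{(K,M)}\ J_{\min}(K,M)\quad\text{subject to}\quad b(K,M)\le\gamma^2 .$$

In the variables $K$ and $KK^*+M$, this is the maximization of a concave function over a convex set. The usual least-favourable-prior argument leads to the following statement.

**Proposition 3.1.** The maximum in *Prob. 3* is attained and equals $\bar J$. ∇

Its maximizers will be called *least favourable models*. To a fixed filter, a sufficiently late echo of the source is the same as independent interference, and this explains the term $M$. An informed filter, however, may be able to cancel an echo. The issue is thus whether $M$ can be produced by echoes which cannot be cancelled.

## 4 Worst-case Performance of Informed Estimators

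### 4.1 A Rank Condition

The main result holds for all the data of Section 2.

**Proposition 4.1.**

**(a)** $\underline J=\bar J$ if and only if some least favourable model satisfies
$$\operatorname{rank}(K\Pi K^*+M)\le\operatorname{rank}\Pi\quad\text{almost everywhere.}\tag{4.1}$$

**(b)** In particular, if $m_v\le k$, then
$$\sup_{H\in\mathcal S_H}\ \inf_{G\in\mathcal R_c}J(G;H)=\inf_{G\in\mathcal R_c}\ \sup_{H\in\mathcal S_H}J(G;H).$$
This covers $m_v=1$ with any weight, and $m_v\le m_y$ with a matched weight. ∇

For Gaussian signals and a known channel, the conditional mean given the past is linear, and its MSE is $J_{\min}(H)$. The next statement is therefore immediate.

**Proposition 4.2.** Let $y$ and $v$ be Gaussian and let $m_v\le k$. Then every causal estimator has a worst-case MSE over $\mathcal S_H$ of at least $\bar J$. This holds even if the estimator is nonlinear, has access to the infinite past of $r$, and is allowed to depend on $H$. ∇

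**Remark 4.1.** Elements of $\mathcal R_c$ are uniform limits of finite impulse responses (FIRs). Hence the minimax values over FIR estimators, computed by the SDPs of [1], decrease to $\bar J$ as the length grows. For $m_v\le k$, these SDPs thus also yield the value of the non-concave *Prob. 2*. ∇

### 4.2 A Least Favourable Channel

For a scalar channel, the game has a saddle point once non-rational responses are admitted.

**Proposition 4.3.** Let $m_v=m_y=1$, and let $\bar{\mathcal S}_H$ be the closure of $\mathcal S_H$ in $\mathcal H_2$. There exist $H_*\in\bar{\mathcal S}_H$ and $G_*\in\mathcal H_2$ such that
$$J(G_*;H)\le J(G_*;H_*)=\bar J\le J(G;H_*)\qquad\text{for all }H\in\bar{\mathcal S}_H,\ G\in\mathcal H_2 .$$
∇

In words, the minimax estimator is the ordinary Wiener filter of one channel in the ball, with no added noise.

## 5 Channels with Additional Sensors

### 5.1 A Single Source

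Let $m_y=1$ and $\Gamma_v=\nu I$, where $\nu$ is a scalar spectrum. With $V=KK^*+M$, the constraint function of *Prob. 3* reads
$$b(K,M)=\|(K-H_0)W\|_2^2+\int w\,\{\operatorname{tr}V-|K|^2\}.$$
Define
$$b_{\det}(K,M)=\|(K-H_0)W\|_2^2+\int w\,\{\nu\det(I+V/\nu)-\nu-|K|^2\},$$
and consider

$$\underline{\textit{Prob. 4}}:\qquad \max_{(K,M)}\ J_{\min}(K,M)\quad\text{subject to}\quad b_{\det}(K,M)\le\gamma^2 .$$

**Proposition 5.1.** For $m_y=1$, $\Gamma_v=\nu I$ and any number of sensors, the maximum in *Prob. 4* is attained and equals $\underline J$. ∇

**Remark 5.1.** Let $M=gg^*$, and let $\vartheta$ be the angle between the complex lines spanned by $g$ and $K$. The expression in braces equals $|g|^2$ in $b$, whereas in $b_{\det}$ it equals
$$|g|^2\left(1+\frac{|K|^2}{\nu}\sin^2\vartheta\right).$$
Thus interference in any direction can still be imitated against an informed estimator. Off the signal direction, its price increases with the signal-to-noise ratio. ∇

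### 5.2 The Size of the Gap

Returning to general data, let $T\ne0$ and put
$$\rho=\|H_0W\|_2^2\,\|W^{-1}\|_\infty^2\,\|\phi_v^{-1}\|_\infty^2,\qquad \tau=\max_\theta|T|\,/\,\|T\|_2 .$$
For $W=I$ and $\Gamma_v=\sigma^2I$, $\rho$ is the signal-to-noise ratio $\|H_0\|_2^2/\sigma^2$. For the equalization of a white source with any delay, $\tau=1$.

**Proposition 5.2.** In all dimensions and for every $\gamma$,
$$\underline J\le\bar J\le\bigl(1+2\tau^{1/2}\rho^{1/4}\bigr)^2\,\underline J .$$
∇

To see that the exponent is sharp, let $1\le k\le m_y$ and $m_v>k$ be any integers, and let $0<\alpha<1$ and $0<\varepsilon<1$. Take $m_e=1$ and
$$H_0=\begin{bmatrix}z&0&0\\ \varepsilon&0&0\\0&I_{k-1}&0\\0&0&0\end{bmatrix},\qquad
\begin{aligned}&T=[\,1\ 0\ \cdots\ 0\,], && W=\operatorname{diag}(I_k,\ \varepsilon^{-1}I_{m_y-k}),\\ &\Gamma_v=\varepsilon^4I, &&\gamma=\alpha\varepsilon ,\end{aligned}\tag{5.1}$$
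where $H_0$ is $m_v\times m_y$ and empty blocks are omitted. Here $\operatorname{rank}\Pi=k$, $\tau=1$ and $\rho=(k+\varepsilon^2)/\varepsilon^4$.

**Proposition 5.3.** For the data (5.1) and all sufficiently small $\varepsilon$,
$$\bar J\ge\alpha^2\qquad\text{and}\qquad \underline J\le C\varepsilon^2,$$
where $C$ depends only on $k$ and $\alpha$. In particular, $\bar J/\underline J\ge c\,\rho^{1/2}$ for some $c=c(k,\alpha)>0$. ∇

Consequently, $m_v\le k$ is exactly the condition on $(m_v,m_y,k)$ under which the gap always vanishes. With one further sensor, fixed filters can be almost useless ($\bar J$ close to $\|T\|_2^2=1$) while informed ones are almost perfect.

## 6 Comparing Average and Worst-case Performance

### 6.1 Average MSE of the Informed Estimator

Let $m_v=1$. Following [1], let $H_N=H_0+X_NW^{-1}$, where $X_N$ is uniformly distributed over the polynomials of degree at most $N$ with $\|X_N\|_2\le\gamma$. By [1, Proposition 3.2], the limiting average MSE of a fixed $G\in\mathcal R_c$ is
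$$\eta_{av}(G)=J(G;H_0,M_{av}),\qquad M_{av}=\gamma^2|W^{-1}|^2/m_y .$$

Let $Z$ be a row of $m_y$ independent, circular complex Gaussian variables of variance $\gamma^2/m_y$. Then $\Gamma_v+|H_0|^2+M_{av}$ is the arithmetic mean of $\Gamma_v+|H_0+ZW^{-1}|^2$. Define $M_g$ by means of the geometric mean:
$$\Gamma_v+|H_0|^2+M_g=\exp \mathrm E\log\bigl(\Gamma_v+|H_0+ZW^{-1}|^2\bigr).$$

**Proposition 6.1.** Let $m_v=1$. Then $0\le M_g<M_{av}$ at every frequency, and
$$J_{\min}(H_N)\to J_{\min}(H_0,M_g)$$
in probability and in mean. This limit is strictly smaller than $\inf_G\eta_{av}(G)$, unless the nominal Wiener filter is zero. ∇

### 6.2 An Example

Let $H_0=W=1$, $T=z^d$ and $\Gamma_v=\sigma^2$, with $\gamma^2+\sigma^2<\gamma$. The filter $G=z^d$ has worst-case MSE $\gamma^2+\sigma^2$. Now consider the scaled all-pass channel
$$H_*=\varrho\,\frac{a+z^{d+1}}{1+az^{d+1}},\qquad \varrho^2=1-\gamma^2-2\sigma^2,\qquad \varrho a=1-\gamma^2-\sigma^2 .$$
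Here $0<a<1$, because $\varrho^2-(\varrho a)^2=\gamma^2-(\gamma^2+\sigma^2)^2>0$. Moreover, $\|H_*-1\|_2^2=\varrho^2-2\varrho a+1=\gamma^2$.

The observations are white, with variance $\varrho^2+\sigma^2=\varrho a$. By (A.1) below, the Wiener filter of $H_*$ is $z^d$ and its MSE is $\gamma^2+\sigma^2$. Hence $(z^d,H_*)$ is a saddle point.

Table 1 compares three uncertainty sets for $d=0$, $\gamma=0.3$ and $\sigma=0.1$.

| Uncertainty set of radius 0.3 | Best fixed filter | Informed filter |
|---|---|---|
| Constant gains | 0.10 | 0.02 |
| $\mathcal H_\infty$ ball | 0.10 | 0.02 |
| $\mathcal H_2$ ball | 0.10 | 0.10 |

*Table 1: Worst-case MSE.*

The values for fixed filters follow because the two gains $0.7$ and $1.3$ already force an error of $0.10$ (cf. [9]). In the first two sets, $H$ is outer and $|H|\ge0.7$. Therefore
$$J_{\min}(H)=1-\exp\int\log\frac{|H|^2}{|H|^2+\sigma^2}\le0.02,$$
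with equality for $H=0.7$. Proposition 4.1(b) thus fails for these two sets.

As for averages over the $\mathcal H_2$ ball, let $\sigma\to0$ after $N\to\infty$. The best average of a fixed filter tends to $\gamma^2/(1+\gamma^2)$. By Jensen's formula,
$$\mathrm E\log|1+Z|^2=E_1(\gamma^{-2}),\qquad E_1(x)=\int_x^\infty t^{-1}e^{-t}\,dt .$$
The informed average therefore tends to $1-\exp\{-E_1(\gamma^{-2})\}\le\gamma^2e^{-1/\gamma^2}$. For $\gamma=0.3$, knowing the channel reduces the average MSE from about $0.083$ to less than $1.4\times10^{-6}$. It leaves the worst-case MSE at $0.09$.

## 7 Concluding Remarks

For $m_v\le k$, the minimax value over an $\mathcal H_2$ ball measures how hard the worst channels are to equalize causally, and no part of it is a penalty for using a single filter. The case for alternatives to minimax estimators must then rest on pointwise or average performance, as it does in [1]. For $m_v>k$, channel knowledge may also improve the worst case, by a factor whose largest order (for bounded $\tau$) is $\rho^{1/2}$.

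When a gap is present, a formula for $\underline J$ has been obtained only for one source in spatially white noise. The average formula covers one sensor, and the best constant in Proposition 5.2 has not been determined.

## 8 References

[1] G. O. Corrêa & M. M. López-Flores, "Robust linear estimation with non-parametric uncertainty: average and worst-case performance (full version)", arXiv:2007.15090, 2020.

[2] G. O. Corrêa, "Robust MIMO equalization for non-parametric channel model uncertainty", *IEEE Trans. Signal Process.*, vol. 62, no. 6, pp. 1335–1347, 2014.

[3] G. O. Corrêa & A. Talavera, "Competitive robust estimation for uncertain linear dynamic models", *IEEE Trans. Signal Process.*, vol. 65, no. 18, pp. 4847–4861, 2017.

[4] S. Verdú & H. V. Poor, "On minimax robustness: a general approach and applications", *IEEE Trans. Inform. Theory*, vol. 30, pp. 328–340, 1984.

[5] S. A. Kassam & H. V. Poor, "Robust techniques for signal processing: a survey", *Proc. IEEE*, vol. 73, pp. 433–481, 1985.

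[6] T. Kargin, J. Hajar, V. Malik & B. Hassibi, "Distributionally robust Kalman filtering over finite and infinite horizon", arXiv:2407.18837, 2024.

[7] B. Acciaio, S. Hou & E. Kolleck, "Distributionally robust Kalman filter under adapted Wasserstein ambiguity", arXiv:2612.42931, 2026.

[8] S. Loyka & C. D. Charalambous, "Novel matrix singular value inequalities and their applications to uncertain MIMO channels", *IEEE Trans. Inform. Theory*, vol. 61, no. 12, 2015.

[9] M. A. Donmez, H. A. Inan & S. S. Kozat, "Robust estimation in flat fading channels under bounded channel uncertainties", *Digital Signal Process.*, vol. 23, pp. 1592–1601, 2013.

[10] K. Kuchi, "Limiting performance of conventional and widely linear DFT-precoded-OFDM receivers in wideband frequency selective channels", arXiv:1307.3724, 2013.

[11] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[12] S. Bu & W. Schachermayer, "Approximation of Jensen measures by image measures under holomorphic functions and applications", *Trans. Amer. Math. Soc.*, vol. 331, pp. 585–608, 1992.

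[13] N. Wiener & P. Masani, "The prediction theory of multivariate stochastic processes, I", *Acta Math.*, vol. 98, pp. 111–150, 1957.

[14] K. Fan, "Minimax theorems", *Proc. Nat. Acad. Sci. USA*, vol. 39, pp. 42–47, 1953.

[15] K. Hoffman, *Banach Spaces of Analytic Functions*, Prentice-Hall, 1962.

[16] D. Sarason, "Generalized interpolation in $H^\infty$", *Trans. Amer. Math. Soc.*, vol. 127, pp. 179–203, 1967.

## 9 Appendix

Matrix decompositions made frequency by frequency are chosen measurably for $0<\theta<\pi$. They are extended to the other half of the circle by conjugating all variables and values. For a model $(K,M)$, the spectrum of the observations is denoted by
$$\Sigma=KK^*+M+\Gamma_v .$$

### Auxiliary Propositions

Since $\Sigma$ is integrable and bounded below, it has a factorization $\Sigma=\psi\psi^*$ with $\psi\in\mathcal H_2$ outer and $\psi^{-1}\in\mathcal H_\infty$. The covariance $P$ of the one-step prediction error satisfies $\log\det P=\int\log\det\Sigma$ (see [13] for both facts). Note that $\psi^{-1}[\,K\ \ \phi_v\,]$ is a Schur function. For a Schur function $S$, put
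$$\mathcal E(S)=\|T\|_2^2-\|\{TS^*\}_{ca}\|_2^2 .$$

**Auxiliary Proposition 1** (Wiener's formula).

**(a)** Let $S=\psi^{-1}K$. For all $G\in\mathcal H_2$,
$$J(G;K,M)=\mathcal E(S)+\|G\psi-\{TS^*\}_{ca}\|_2^2 .\tag{A.1}$$
Moreover, $J_{\min}(K,M)=\mathcal E(S)=\min_{G\in\mathcal H_2}J(G;K,M)$.

**(b)** If the Taylor coefficients of Schur functions $S_n$ converge to those of $S$, then $\mathcal E(S_n)\to\mathcal E(S)$. ∇

**Proof.** (a) Either side of (A.1) is finite exactly when $G\psi\in L_2$, and then $G\psi\in\mathcal H_2$. In that case,
$$J(G;K,M)=\|T\|_2^2-2\langle TS^*,G\psi\rangle+\|G\psi\|_2^2,$$
which gives (A.1). The minimum is attained at $G=\{TS^*\}_{ca}\psi^{-1}$. It is approached by polynomials because $\psi$ is outer.

(b) If $T$ is a polynomial, $\{TS^*\}_{ca}$ depends on finitely many coefficients of $S$. The general case follows because $T\mapsto\{TS^*\}_{ca}$ is a contraction of $\mathcal H_2$ for every Schur function $S$. ■

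The next statement produces channels from models. Let $\zeta=(\zeta_1,\dots,\zeta_p)$ be additional variables on the unit circle. A square-integrable function $\mathbf F(z,\zeta)$ is called a *lift* of $F(z)$ if the Fourier series of $\mathbf F-F$ contains only monomials $z^i\zeta_1^{l_1}\cdots\zeta_p^{l_p}$ in which $l\ne0$ and the last non-zero entry of $l$ is positive. In particular, $F$ is the mean of $\mathbf F$ over $\zeta$.

**Auxiliary Proposition 2.** Let $(K,M)$ be a model. Suppose that $K$ and $\psi$ have lifts $\mathbf H$ and $\boldsymbol\Psi$ such that
$$\boldsymbol\Psi\boldsymbol\Psi^*=\mathbf H\mathbf H^*+\Gamma_v\quad\text{a.e.},\qquad \|(\mathbf H-H_0)W\|_2\le\gamma .$$
Then $\underline J\ge J_{\min}(K,M)$. ∇

**Proof.** *Construction of the channels.* Put
$$\mathbf X=(\mathbf H-H_0)W,\qquad \mathbf U=[\,\mathbf H\ \ \phi_v\,]^*(\boldsymbol\Psi^*)^{-1}.$$
Then $\mathbf X$ is a lift of $(K-H_0)W\in\mathcal H_2$. Also, $\mathbf U^*\mathbf U=I$ and $[\,\mathbf H\ \ \phi_v\,]\mathbf U=\boldsymbol\Psi$.

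Let $\mathbf X_n$, $\mathbf U_n$ and $\boldsymbol\Psi_n$ be the Fejér means of degree $n$ in every variable. They converge in $L_2$, with $\|\mathbf X_n\|_2\le\gamma$ and $\|\mathbf U_n\|_\infty\le1$. Hence the continuous functions
$$\mathbf R_n=[\,H_0+\mathbf X_nW^{-1}\ \ \ \phi_v\,]\,\mathbf U_n-\boldsymbol\Psi_n$$
tend to zero in $L_2$.

Substitute $\zeta=(z^N,z^{N^2},\dots,z^{N^p})$, and denote the resulting functions of $z$ by $X_n$, $U_n$, $\Psi_n$ and $R_n$. As $N\to\infty$, the mean of a continuous function along this curve tends to its mean over the torus, as is seen on monomials. Thus $N=N_n>2n$ can be chosen so that $\|R_n\|_2\to0$.

Since $N>2n$, distinct monomials of the Fejér means become distinct powers of $z$. Those with $l\ne0$ become powers with exponent at least $n$. It follows that $X_n$ is a polynomial with $\|X_n\|_2=\|\mathbf X_n\|_2\le\gamma$, so that $H_n=H_0+X_nW^{-1}\in\mathcal S_H$. It also follows that
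$$H_n\in K_n+z^n\mathcal H_2,\qquad \Psi_n\in\psi_n+z^n\mathcal H_2,\tag{A.2}$$
where $K_n\to K$ and $\psi_n\to\psi$ in $\mathcal H_2$.

*Lower bound.* Choose $G_n\in\mathcal R_c$ with $J(G_n;H_n)\le J_{\min}(H_n)+1/n$. Then $G_n$ and $G_nH_n$ are bounded in $\mathcal H_2$. Pass to a subsequence along which $G_n\to G$ weakly.

Since $G_n$ is causal, the terms in $z^n\mathcal H_2$ in (A.2) do not affect the first $n$ coefficients of $G_nH_n$ or $G_n\Psi_n$. Hence these products converge coefficientwise to $GK$ and $G\psi$. In particular, $G_nH_n\to GK$ weakly in $\mathcal H_2$. Furthermore,
$$G_n[\,H_n\ \ \phi_v\,]U_n=G_n\Psi_n+G_nR_n,$$
and $G_nR_n\to0$ in $L_1$. The left-hand side therefore converges coefficientwise to $G\psi$. Parseval's identity, Fatou's lemma and $\|U_n\|_\infty\le1$ now give
$$\liminf\|G_n[\,H_n\ \ \phi_v\,]\|_2\ge\|G\psi\|_2 .$$
Consequently,
$$\underline J\ge\liminf J(G_n;H_n)\ge\|T\|_2^2-2\langle T,GK\rangle+\|G\psi\|_2^2=J(G;K,M)\ge J_{\min}(K,M).\qquad■$$

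In the opposite direction, channels produce models.

**Auxiliary Proposition 3.** There exist a model $(K,M)$ with $J_{\min}(K,M)=\underline J$ and channels $H_n\in\mathcal S_H$ such that $H_n\to K$ and $\psi_n\to\psi$ weakly in $\mathcal H_2$. Here $\psi_n$ and $\psi$ are outer factors of $H_nH_n^*+\Gamma_v$ and $\Sigma$. ∇

**Proof.** Take $H_n\in\mathcal S_H$ with $J_{\min}(H_n)\to\underline J$. The sequences $H_n$ and $\psi_n$ are bounded in $\mathcal H_2$, and $\psi_n^{-1}$ is bounded in $\mathcal H_\infty$. Along a subsequence, $H_n\to K$ and $\psi_n\to\psi$ weakly, and hence locally uniformly in the disc. Moreover, $\psi^{-1}=\lim\psi_n^{-1}\in\mathcal H_\infty$, so that $\psi$ is outer.

As a limit of Schur functions, $\psi^{-1}[\,K\ \ \phi_v\,]$ is a Schur function. Therefore $M=\psi\psi^*-KK^*-\Gamma_v\ge0$. By Auxiliary Proposition 1,
$$J_{\min}(K,M)=\mathcal E(\psi^{-1}K)=\lim\mathcal E(\psi_n^{-1}H_n)=\underline J.\qquad■$$

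### Proofs

**Proof of Proposition 3.1.** *Upper bound on Prob. 3.* Let $b(K,M)\le\gamma^2$ and $G\in\mathcal R_c$. Let $g_1,\dots,g_{m_v}$ be the columns of $M^{1/2}$, and let $q$ be a measurable unit row vector with $q\Pi=q$. Put
$$F_N=K+\sum_{i=1}^{m_v}z^{iN}g_iq .$$
By the Riemann–Lebesgue lemma,
$$\|(F_N-H_0)W\|_2^2\to b(K,M),\qquad J(G;F_N)\to J(G;K,M).$$
The non-causal part of $F_N$ tends to zero in $L_2$, so the $L_2$ distance from $F_N$ to $\mathcal S_H$ tends to zero. Hence $\sup_{\mathcal S_H}J(G;H)\ge J(G;K,M)$, and so $\bar J\ge J_{\min}(K,M)$.

*Attainment.* Let $\mathcal C$ be the set of pairs $(K,V)$, where $K\in\mathcal H_2$ and $V$ is a matrix measure, such that $dV\ge KK^*d\theta/2\pi$ and
$$\|K(\Omega-wI)^{1/2}\|_2^2+\int w\operatorname{tr}dV-2\langle KW,H_0W\rangle+\|H_0W\|_2^2\le\gamma^2 .$$
The left-hand side equals $\|(K-H_0)W\|_2^2+\int w\operatorname{tr}(dV-KK^*d\theta/2\pi)$, so $\mathcal C$ is bounded. The first constraint means that $\|K^*f\|_2^2\le\int f^*\,dV f$ for all continuous vector functions $f$. All the constraints are thus convex and lower semicontinuous in the product of the weak and weak-* topologies. Hence $\mathcal C$ is convex and compact.

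For $G\in\mathcal R_c$, the function
$$L(G;K,V)=\|T\|_2^2-2\langle T,GK\rangle+\int\operatorname{tr}G\,dV\,G^*+\|G\phi_v\|_2^2$$
is affine and continuous on $\mathcal C$, and it is convex in $G$. Under these conditions, $\inf_G\max_{\mathcal C}L=\max_{\mathcal C}\inf_GL$ [14]. Since $(H,HH^*d\theta/2\pi)\in\mathcal C$ for every $H\in\mathcal S_H$, some $(K,V)\in\mathcal C$ satisfies $L(G;K,V)\ge\bar J$ for all $G\in\mathcal R_c$. By uniform approximation, the same inequality holds for all $G$ with entries in the disc algebra.

Write $dV=(KK^*+M)\,d\theta/2\pi+dV_s$, with $V_s$ singular. Then $M\ge0$ and $b(K,M)\le\gamma^2$. Given $\delta>0$, choose a symmetric compact null set $E$ outside which $\operatorname{tr}V_s$ has mass at most $\delta$. By a theorem of Fatou [15, Ch. 6], there is an $f$ in the disc algebra with $f=1$ on $E$ and $|f|<1$ elsewhere. It can be given real coefficients by passing to $f(z)\overline{f(\bar z)}$. For $G\in\mathcal R_c$, dominated convergence yields
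$$\bar J\le\limsup_n L\bigl((1-f^n)G;K,V\bigr)\le J(G;K,M)+4\delta\|G\|_\infty^2 .$$
Letting $\delta\to0$ shows that $J_{\min}(K,M)\ge\bar J$. ■

**Proof of Proposition 4.1.** Part (b) follows from (a) and Proposition 3.1, because the matrix in (4.1) is $m_v\times m_v$.

*Sufficiency.* Let $(K,M)$ be least favourable and satisfy (4.1). At a given frequency, put $\kappa=\operatorname{rank}\Pi$ and write $\Pi=Q^*Q$ with $QQ^*=I_\kappa$. By (4.1),
$$K\Pi K^*+M=FF^*$$
for some $m_v\times\kappa$ matrix $F$. Since $(KQ^*)(KQ^*)^*\le FF^*$, one has $KQ^*=FC$ for a square contraction $C$.

Let $C=U_1\operatorname{diag}(c_i)U_2$ be a singular value decomposition, and put
$$\Theta(\zeta)=U_1\operatorname{diag}\left(\frac{c_i+\zeta}{1+c_i\zeta}\right)U_2 .$$
This function is analytic in the disc, unitary on the circle, and equal to $C$ at $\zeta=0$. Define
$$\mathbf H=K+F(\Theta-C)Q=K(I-\Pi)+F\Theta Q .$$
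Then
$$\mathbf H\mathbf H^*=K(I-\Pi)K^*+FF^*=KK^*+M .$$
Thus $\mathbf H$ is square-integrable, and it is a lift of $K$.

The mean over $\zeta$ of $F(\Theta-C)(\Theta-C)^*F^*$ is $F(I-CC^*)F^*=M$. Since $Q\Omega Q^*=wI$, it follows that
$$\|(\mathbf H-H_0)W\|_2^2=b(K,M)\le\gamma^2 .$$
Auxiliary Proposition 2, with $\boldsymbol\Psi=\psi$, gives $\underline J\ge J_{\min}(K,M)=\bar J$.

*Necessity.* Suppose that $\underline J=\bar J$, and take $(K,M)$ and $H_n$ from Auxiliary Proposition 3. For every model,
$$b(K,M)=\|K(\Omega-wI)^{1/2}\|_2^2+\|w^{1/2}\psi\|_2^2-2\langle KW,H_0W\rangle+c_0,\tag{A.3}$$
where $c_0=\|H_0W\|_2^2-\int w\operatorname{tr}\Gamma_v$. Weak lower semicontinuity gives
$$b(K,M)\le\liminf b(H_n,0)\le\gamma^2,$$
so $(K,M)$ is least favourable.

If $\bar J=\|T\|_2^2$, then $G=0$ minimizes $J(\cdot\,;K,M)$. Hence $\langle T,GK\rangle=0$ for all $G\in\mathcal R_c$. In this case $(K,0)$ is also least favourable, and it satisfies (4.1).

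Now let $\bar J<\|T\|_2^2$. Then $b(K,M)=\gamma^2$. Otherwise $(K,M+\delta I)$ would be feasible for some $\delta>0$, and its minimizer $G_\delta\in\mathcal H_2$ would give
$$J_{\min}(K,M+\delta I)=J(G_\delta;K,M)+\delta\|G_\delta\|_2^2>\bar J ,$$
whether or not $G_\delta=0$. This would contradict Proposition 3.1.

It follows that $b(H_n,0)\to b(K,M)$, so both squared norms in (A.3) converge. Weak convergence together with convergence of the norms implies strong convergence. Along a subsequence, therefore,
$$\psi_n\to\psi,\qquad H_n(\Omega-wI)^{1/2}\to K(\Omega-wI)^{1/2}\qquad\text{a.e.}$$
The second limit gives $H_n(I-\Pi)\to K(I-\Pi)$ a.e. Hence
$$H_n\Pi H_n^*=\psi_n\psi_n^*-\Gamma_v-H_n(I-\Pi)H_n^*\ \longrightarrow\ K\Pi K^*+M\qquad\text{a.e.}$$
The matrices on the left have rank at most $\operatorname{rank}\Pi$, and so does their limit. ■

**Proof of Proposition 4.3.** Let $(K,M)$ be least favourable. A channel $H_*\in\bar{\mathcal S}_H$ with $J_{\min}(H_*)=\bar J$ is constructed first. If $K=0$, take $H_*=0$.

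Otherwise, $\log(|K|^2+M)$ is integrable. Let $O\in\mathcal H_2$ be outer with $|O|^2=|K|^2+M$, so that $s=K/O$ is a Schur function. Since $T$ and $wH_0$ are rational, there is a finite Blaschke product $B$ such that $wH_0$ and the entries of $T$ are orthogonal to $B\mathcal H_2$.

For real $t$, consider the complex bounded analytic functions congruent to $s+tB$ modulo $zB$. Among them there is a unique one of least supremum norm $c(t)$, and it is $c(t)$ times a finite Blaschke product [16]. By uniqueness, its coefficients are real. The function $c$ is continuous, with $c(0)\le1$ and $c(t)\to\infty$ as $t\to\infty$. Choosing $t$ with $c(t)=1$ gives a finite Blaschke product $\Theta\in s+B\mathcal H_\infty$.

Put $H_*=O\Theta$. Then $|H_*|^2=|K|^2+M$ and $H_*-K\in B\mathcal H_2$. Hence
$$b(H_*,0)=b(K,M),\qquad J(G;H_*)=J(G;K,M)\quad\text{for all }G\in\mathcal R_c,$$
as required.

Let $G_*$ be the Wiener filter of $H_*$, and let $G_n$ be a minimizing sequence for *Prob. 1*. The suprema of $J(G_n;\cdot)$ over $\mathcal S_H$ and $\bar{\mathcal S}_H$ agree, so $J(G_n;H_*)\to\bar J$. By (A.1), $G_n\to G_*$ in $\mathcal H_2$, and hence a.e. along a subsequence. Fatou's lemma gives $J(G_*;H)\le\bar J$ for every $H\in\bar{\mathcal S}_H$. ■

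**Proof of Proposition 5.1.** Write $m=m_v$ and $\phi_v=\phi I$. For every model,
$$b_{\det}(K,M)=\|W\phi^{1-m}\det\psi\|_2^2-2\langle KW,H_0W\rangle+\|H_0W\|_2^2-\int w\nu .\tag{A.4}$$
Also, $b_{\det}(H,0)=\|(H-H_0)W\|_2^2$.

Take $(K,M)$ and $H_n$ from Auxiliary Proposition 3. By (A.4), the functions $W\phi^{1-m}\det\psi_n$ are bounded in $\mathcal H_2$. They converge locally uniformly, hence weakly, to $W\phi^{1-m}\det\psi$. Thus $b_{\det}(K,M)\le\gamma^2$, and the value $\underline J$ is attained by a feasible model of *Prob. 4*.

It remains to show that no feasible model has a larger value. This rests on a rank-one deformation which preserves the determinant.

*The deformation.* Let a square matrix $\Psi$ and vectors $h$, $g$ satisfy
$$\Psi\Psi^*=hh^*+gg^*+D,\qquad D>0 .$$
Then there are functions $\Psi'(\zeta)$ and $h'(\zeta)$, analytic on the closed disc, such that
$$\Psi'(0)=\Psi,\qquad h'(0)=h,\qquad \det\Psi'\equiv\det\Psi,\qquad \Psi'\Psi'^*=h'h'^*+D\ \text{ on }|\zeta|=1 .$$

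For $g=0$, constants will do. Otherwise choose $\beta\in\mathbb C$ such that $a=\Psi^{-1}(h+\beta g)$ is orthogonal to $\Psi^{-1}g$. Then $|a|\le|\Psi^{-1}h|<1$. For $t\in\mathbb C$, put
$$\Psi'=\Psi+t\,ga^*,\qquad h'=h+tg .$$
The orthogonality gives $\det\Psi'=\det\Psi$. Since $\Psi a-h=\beta g$,
$$\Psi'\Psi'^*-h'h'^*=D+\bigl\{1+2\operatorname{Re}(\bar t\beta)-(1-|a|^2)|t|^2\bigr\}gg^* .$$
The expression in braces vanishes on a circle which encloses $t=0$. It suffices to let $t(\zeta)$ be the Möbius map from the unit disc onto the interior of this circle, with $t(0)=0$ and $t'(0)>0$.

*Iteration.* Let $b_{\det}(K,M)\le\gamma^2$, and write $M=\sum_{i=1}^mg_ig_i^*$. Start from $(\Psi_0,h_0)=(\psi,K)$. At step $i$, apply the deformation pointwise to $(\Psi_{i-1},h_{i-1})$ in a new variable $\zeta_i$, with
$$g=g_i,\qquad D=\nu I+\sum_{l>i}g_lg_l^* .$$
At every step, $\Psi_i\Psi_i^*\ge\nu I$ and $|\det\Psi_i|^2=\det\Sigma$. Hence
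$$|h_i|^2\le\|\Psi_i\|^2\le\nu^{1-m}\det\Sigma,$$
and the right-hand side is integrable by (A.4).

The increments at step $i$ depend only on $z,\zeta_1,\dots,\zeta_i$. They are analytic in $\zeta_i$ and vanish at $\zeta_i=0$. Thus $\mathbf H=h_m$ and $\boldsymbol\Psi=\Psi_m$ are lifts of $K$ and $\psi$, and $\boldsymbol\Psi\boldsymbol\Psi^*=\mathbf H\mathbf H^*+\nu I$.

Taking determinants gives $\nu+|\mathbf H|^2=\nu^{1-m}\det\Sigma$. Therefore $\|(\mathbf H-H_0)W\|_2^2=b_{\det}(K,M)\le\gamma^2$. Auxiliary Proposition 2 yields $J_{\min}(K,M)\le\underline J$. ■

**Proof of Proposition 5.2.** If $\gamma\ge\|H_0W\|_2$, then $0\in\mathcal S_H$ and $\underline J=\bar J=\|T\|_2^2$. Otherwise define $a\in(0,1)$ by $1-a^2=\gamma^2/\|H_0W\|_2^2$, and put
$$K=a^2H_0,\qquad M=a^2(1-a^2)H_0H_0^*,\qquad \mathbf H=aH_0\,\frac{a+\zeta}{1+a\zeta}.$$
Then $\mathbf H$ is a lift of $K$, with $\mathbf H\mathbf H^*=KK^*+M$ and $\|(\mathbf H-H_0)W\|_2=\gamma$. Moreover,
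$$J(G;K,M)\ge(1-a^2)\|T\|_2^2+a^2\|T-GH_0\|_2^2 .$$
Auxiliary Proposition 2 therefore gives
$$\gamma\|T\|_2\le\|H_0W\|_2\;\underline J^{1/2}.\tag{A.5}$$

The nominal Wiener filter $G_0\in\mathcal R_c$ is now truncated by the standard outer-function device. Note that $J(G_0;H_0)\le\underline J$, so that $\|G_0\|_2\le\|\phi_v^{-1}\|_\infty\,\underline J^{1/2}$. For $\lambda>0$, let $f\in\mathcal R_c$ be scalar and outer, with $f(0)>0$ and
$$|f|^2=(1+|G_0|^2/\lambda^2)^{-1}.$$
Then $G=fG_0$ satisfies $\|G\|_\infty\le\lambda$. Since $|f|\le1$,
$$\|1-f\|_2^2\le2(1-f(0))\le-2\log f(0)=\int\log(1+|G_0|^2/\lambda^2)\le\|G_0\|_2^2/\lambda^2 .$$

For $H=H_0+XW^{-1}$,
$$[\,T-GH\quad G\phi_v\,]=f\,[\,T-G_0H_0\quad G_0\phi_v\,]+[\,(1-f)T-GXW^{-1}\quad 0\,].$$
By the triangle inequality,
$$\bar J^{1/2}\le\underline J^{1/2}+\lambda^{-1}\tau\|T\|_2\|\phi_v^{-1}\|_\infty\,\underline J^{1/2}+\lambda\gamma\|W^{-1}\|_\infty .$$
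Minimizing over $\lambda$ and using (A.5) gives $\bar J^{1/2}\le(1+2\tau^{1/2}\rho^{1/4})\,\underline J^{1/2}$. ■

**Proof of Proposition 5.3.** *Fixed filters.* The two channels obtained by changing the entry $\varepsilon$ of $H_0$ to $\varepsilon\pm\gamma$ lie in $\mathcal S_H$. Let $g$ be the second entry of $G(0)$. For these channels, the first entry of $T-GH$ at $z=0$ is $e_\pm=1-(\varepsilon\pm\gamma)g$. Since
$$(\varepsilon+\gamma)e_--(\varepsilon-\gamma)e_+=2\gamma,$$
one has $\max|e_\pm|\ge\gamma/\varepsilon=\alpha$. Hence $\bar J\ge\alpha^2$.

*Informed filters.* Fix $H\in\mathcal S_H$ and discard all but the first $k+1$ sensors, which can only increase the error. Let $u$ be the resulting minimal MSE; it may be assumed that $u>0$. Let $\Sigma$ and $P$ be the spectrum and the one-step prediction error covariance of the retained observations $r$. The proof compares two bounds on $\det P$.

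Let $H''$ consist of the last $m_y-k$ columns of $H$, so that $\|H''\|_2\le\varepsilon\gamma$. The first $k$ columns have rank at most $k$. The smallest eigenvalue of $\Sigma$ is therefore at most $\varepsilon^4+|H''|^2$, whose mean is at most $2\varepsilon^4$. The other $k$ eigenvalues are at most $\operatorname{tr}\Sigma$, whose mean is at most $k+1$ for small $\varepsilon$. By Jensen's inequality,
$$\det P=\exp\int\log\det\Sigma\le2(k+1)^k\varepsilon^4 .\tag{A.6}$$

Let $\tilde y$ be the error of the best linear estimate of $y_1(-1)$ from $\{r(t):t\le-1\}$. Its variance is $u$. The entries of
$$\xi=\bigl(\tilde y/\sqrt u,\ y_1(0),\dots,y_k(0)\bigr)^{\mathrm T}$$
are orthonormal, and they are orthogonal to $\{r(t):t\le-1\}$. Hence $P\ge AA^{\mathrm T}$, where
$$A=\mathrm E[r(0)\xi^{\mathrm T}]=\operatorname{diag}(\sqrt u,\ \varepsilon,\ I_{k-1})+\Delta .$$
Here $\Delta$ is the correlation of $[(H-H_0)y](0)$ with $\xi$. By Bessel's inequality, $|\Delta|\le\|H-H_0\|_2\le\gamma$.

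Each singular value of $A$ thus differs by at most $\gamma$ from the corresponding one of the diagonal matrix. Together with (A.6), this gives
$$\max(\sqrt u-\gamma,\,0)\,(\varepsilon-\gamma)(1-\gamma)^{k-1}\le|\det A|\le\sqrt2\,(k+1)^{k/2}\varepsilon^2 .$$
For small $\varepsilon\le1/2$, it follows that
$$\sqrt u\le\left\{\alpha+\frac{2^k(k+1)^{k/2}}{1-\alpha}\right\}\varepsilon,$$
uniformly in $H$. ■

**Proof of Proposition 6.1.** Put
$$\ell(\theta,x)=\log(\Gamma_v+|H_0+xW^{-1}|^2),\qquad \ell_g(\theta)=\mathrm E\,\ell(\theta,Z).$$
The function $t\mapsto\ell(\theta,tZ)$ is subharmonic on $\mathbb C$, and the law of $Z$ is invariant under multiplication by unimodular constants. Hence $\ell_g(\theta)\ge\ell(\theta,0)$, i.e., $M_g\ge0$. The strict form of Jensen's inequality gives $M_g<M_{av}$.

*Reduction to Gaussian coefficients.* Let $n=m_y(N+1)$, and let $Y_N$ be a polynomial row of degree $N$ with independent $\mathcal N(0,\gamma^2/n)$ coefficients. One may take
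$$X_N=\gamma\,U^{1/n}\,Y_N/\|Y_N\|_2,$$
with $U$ uniform on $[0,1]$ and independent of $Y_N$. Then $\|X_N-Y_N\|_2\to0$ in probability. Since $\Gamma_v$ is bounded below, $\ell$ is Lipschitz in $x$, uniformly in $\theta$. Therefore
$$\|\ell(\cdot,X_N)-\ell(\cdot,Y_N)\|_2\to0\quad\text{in probability.}$$

*Convergence.* One has $\mathrm E|Y_N(\theta)|^2=\gamma^2$. Also, $(N+1)^{-1}\sum_{i=0}^Ne^{ji\omega}\to0$ for $\omega\notin2\pi\mathbb Z$. For almost every $(\theta,\theta')$, the real covariance matrix of the Gaussian pair $(Y_N(\theta),Y_N(\theta'))$ thus tends to that of two independent copies of $Z$.

It follows that the mean of $\ell(\theta,Y_N(\theta))$ tends to $\ell_g(\theta)$, and that its covariance with $\ell(\theta',Y_N(\theta'))$ tends to zero. Both convergences are bounded and hold almost everywhere. By dominated convergence, each Fourier coefficient of $\ell(\cdot,Y_N)$ converges in mean square to that of $\ell_g$. The Fourier coefficients $\ell_{N,i}$ of $\log(\Gamma_v+|H_N|^2)$ therefore converge in probability to the same limits.

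The outer factor of $\Gamma_v+|H_N|^2$ satisfies
$$\psi_N^{-1}=\exp\Bigl(-\tfrac12\ell_{N,0}-\sum_{i\ge1}\ell_{N,i}z^i\Bigr).$$
Each Taylor coefficient of $\psi_N^{-1}$ is a continuous function of finitely many $\ell_{N,i}$. In addition, each coefficient of $X_N$ tends to zero in probability. Hence every Taylor coefficient of $\psi_N^{-1}H_N$ converges in probability to that of $\psi_g^{-1}H_0$, where $\psi_g$ is the outer factor of $\exp\ell_g$. By Auxiliary Proposition 1, $J_{\min}(H_N)\to J_{\min}(H_0,M_g)$ in probability. Convergence in mean follows from $0\le J_{\min}\le\|T\|_2^2$.

*Strict inequality.* Let $G_{av}\in\mathcal H_2$ minimize $J(\cdot\,;H_0,M_{av})$. It vanishes only if $\langle T,GH_0\rangle=0$ for all $G\in\mathcal R_c$, in which case the nominal Wiener filter is zero. If $G_{av}\ne0$, then
$$J_{\min}(H_0,M_g)\le J(G_{av};H_0,M_g)<J(G_{av};H_0,M_{av})=\inf_G\eta_{av}(G).\qquad■$$
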